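# THE LOW-RANK BIAS OF SGD AND WEIGHT DECAY, WITHOUT DIFFERENTIATING THE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of *SGD and Weight Decay Provably Induce a Low-Rank Bias in Neural Networks*. The theorem bounds the distance from a weight matrix to the low-rank matrices by the norm of a regularized mini-batch gradient. Existing proofs compute this gradient, through a sum over paths or through the chain rule, and read its rank off the formula. We instead move the weights in a direction that the batch cannot detect, so that only the weight decay term changes. The theorem then follows from expanding a square and counting dimensions. The rank bound, the constant, the freedom in the norm and the class of architectures are all preserved.

## 1 INTRODUCTION

The weight matrices of trained neural networks can often be replaced by low-rank approximations at little cost in accuracy (Denton et al., 2014). Anonymous (n.d.), which we call the *source paper*, traces this to the combination of mini-batch stochastic gradient descent (SGD) and weight decay. Its Thm. 1 concerns a layer that acts on $N$ patches per input. If the regularized gradient on some batch of size $B$ is small, then the layer's weight matrix is close to a matrix of rank at most $NB$.

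The work in that proof lies in a lemma on the rank of the network's gradient. We show that the theorem can be reached without this lemma and without any formula for the gradient. A batch tests the weight matrix on only $NB$ vectors. Changing the matrix on the orthogonal complement of these vectors affects nothing but the weight decay term, and this already determines enough of the gradient.

The paper makes two contributions:

- In Sec. 3.1 we prove the theorem in one paragraph, from the definition of a convolutional layer. No activation, pooling operation or network output is differentiated.
- In Sec. 3.2 we show that the same identity covers weights at which the objective has no gradient, for both Clarke subgradients and the output of backpropagation. The proof in Sec. 3.1 does not depend on this extension.

### 1.1 RELATED WORK

The source paper proves its rank lemma by expanding the network over the paths of its graph. It rewrites the convolution as a block-diagonal matrix, expresses max-pooling through ReLUs, and argues that activation patterns are locally constant for almost all weights. The simplest earlier route that we know replaces these steps by the chain rule, which writes the gradient as a sum of outer products of backpropagated errors and patches (Galanti et al., 2025, Lem. 3.1). This calculation appears in matrix form in Saha et al. (2021, Sec. 4), and Zangrando et al. (2024, Prop. 3.1) state the resulting batch bound for fully-connected networks. Chen et al. (2024) obtain a smaller rank for two-layer networks, under the stronger hypothesis that all batch gradients are small.

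The idea behind our proof comes from the representer theorem, where the component of a predictor orthogonal to the data is seen only by the regularizer (Schölkopf et al., 2001; Argyriou et al., 2009). In continual learning, Wang et al. (2021, Lem. 1) use the fact that updates annihilating a layer's inputs preserve the network's outputs. Deriving constraints on gradients from invariances of the loss is also a familiar method (Kunin et al., 2021). The decay of first-layer weights orthogonal to the data is analyzed by Beneventano et al. (2024) and, through the backpropagation formula, in the preprint arXiv:2612.44264. We claim none of these ideas, nor the theorem. Our contribution is to apply the representer argument to one layer and one batch, at arbitrary weights, and so obtain the theorem directly.

## 2 PROBLEM SETUP

We adopt the setting of the source paper. We are given a training set $S$ of $m$ labeled samples, a network $f_W:\mathcal X\to\mathbb R^k$ with parameter vector $W$, a differentiable loss $\ell$, and a weight decay coefficient $\lambda>0$. The source paper's analysis takes $k=1$, while here $k$ is arbitrary. The objective on a batch $\tilde S\subset S$ of size $B$ is

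$$L^\lambda_{\tilde S}(f_W):=\frac1B\sum_{(x,y)\in\tilde S}\ell(f_W(x),y)+\lambda\|W\|_2^2 .$$

**Optimization.** An SGD step with learning rate $\mu$ draws a batch $\tilde S$ and subtracts $\mu\nabla_W L^\lambda_{\tilde S}(f_W)$ from $W$. The results below concern a single parameter vector, however it was reached.

**Notation.** We write $[m]=\{1,\dots,m\}$. The symbol $\|\cdot\|_2$ is the Euclidean norm of a vector, so $\|W\|_2^2$ is the sum of the squares of all parameters. Gradients with respect to a matrix refer to the inner product $\langle G,H\rangle=\operatorname{tr}(G^\top H)$. In particular, $\langle G,uz^\top\rangle=u^\top Gz$.

### 2.1 ARCHITECTURES

**Network architecture.** The layers $v_1,\dots,v_L$ are the vertices of a directed acyclic graph, with $v_1(x)=x$ and $v_L(x)=f_W(x)$. Each non-input layer computes $v_i(x)=\sigma\big(\sum_j C^{ij}(v_j(x))\big)$, where $j$ ranges over its predecessors and the ReLU $\sigma$ is omitted at the output. A connection $C^{ij}$ is a convolution with its own parameters, a pooling operation, a rearrangement of coordinates, or a fixed affine map such as a residual connection.

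**Convolutional layers.** A convolution $C^{ij}$ with $c_j$ input channels, $c_i$ output channels and kernel size $k_1\times k_2$ has a weight matrix $W^{ij}\in\mathbb R^{c_i\times d}$, where $d=c_jk_1k_2$. Each row is a flattened filter. The layer pads $v_j(x)$, extracts $N^{ij}$ patches $p_1(x),\dots,p_{N^{ij}}(x)\in\mathbb R^d$, and outputs

$$W^{ij}p_1(x),\ \dots,\ W^{ij}p_{N^{ij}}(x). \tag{1}$$

The matrix $W^{ij}$ enters the network only through these products. Because the graph is acyclic, the patches do not depend on $W^{ij}$.

**Fully-connected layers.** These are the case $N^{ij}=1$, in which the single patch is the whole input of the layer.

## 3 THEORETICAL RESULTS

Fix a convolutional layer $C^{ij}$ and abbreviate $A=W^{ij}$ and $N=N^{ij}$. For a given batch, let $F(A)$ denote $L^\lambda_{\tilde S}(f_W)$ as a function of $A$, with the other parameters held fixed.

We assume only what is needed for the inequality below to make sense: $A\neq0$, and the gradient on its right-hand side exists. If the gradient exists for only some batches, the minimum is taken over those. Sec. 3.2 treats the remaining batches.

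### 3.1 LOW-RANK BIAS

**Theorem 1** (Thm. 1 of the source paper). *For every network $f_W$ as in Sec. 2.1, convolutional layer $C^{ij}$ of $f_W$, differentiable loss $\ell$, batch size $B\in[m]$ and matrix norm $\|\cdot\|$,*

$$\min_{\operatorname{rank}(M)\le N^{ij}B}\left\|\frac{W^{ij}}{\|W^{ij}\|}-M\right\|\;\le\;\frac1{2\lambda}\,\min_{\tilde S\subset S:\ |\tilde S|=B}\frac{\|\nabla_{W^{ij}}L^\lambda_{\tilde S}(f_W)\|}{\|W^{ij}\|}.$$

*Proof.* Fix a batch, let $G=\nabla F(A)$, and let $z\in\mathbb R^d$ be orthogonal to the batch's $NB$ patches. For any $u\in\mathbb R^{c_i}$, adding $uz^\top$ to $A$ preserves the products (1), and hence the predictions, on the batch. Only the weight decay term changes:

$$F(A+uz^\top)-F(A)=2\lambda\,u^\top Az+\lambda\|u\|_2^2\|z\|_2^2. \tag{2}$$

The left side is $u^\top Gz+o(\|u\|_2)$ as $u\to0$, so $Gz=2\lambda Az$. Thus $A-G/(2\lambda)$ vanishes on a subspace of codimension at most $NB$, and so has rank at most $NB$. Its distance from $A$ is $\|G\|/(2\lambda)$. Divide by $\|A\|$ and minimize over batches. □

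The rank $NB$ counts the linear conditions on $z$, one for each patch, and the factor $2\lambda$ comes from the cross term of a square. Nothing about the other layers was used. The proof therefore applies unchanged to other activations, and to operations that couple the samples of a batch, such as batch normalization. It also allows $NB$ to be replaced by the dimension of the span of the chosen batch's patches.

**Comparison with the chain-rule proof.** The approximant $A-G/(2\lambda)$ is the one used in the source paper. What differs is the reason for its low rank. The chain-rule proof writes $f_W(x)=g(Ap_1,\dots,Ap_N)$, where $g$ is the rest of the network. It differentiates through $\ell$ and $g$, regroups the result into $N$ outer products, and adds the ranks over the batch. Equation (2) replaces all of these steps.

That calculation is itself short, but it needs a derivative of $g$, even in its matrix form. For ReLU networks, this derivative can fail to exist at almost all weights. Consider

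$$f_W(x)=a^\top\sigma(Ap_1)+b^\top\sigma(Ap_2),\qquad p_1\ne0,\quad p_2=0,$$

where $p_2$ is a blank patch of an image. The objective on this sample is differentiable in $A$ whenever $Ap_1$ has no zero entry. Yet for every $b\neq0$ and every $A$, the map $g(h_1,h_2)=a^\top\sigma(h_1)+b^\top\sigma(h_2)$ is not differentiable at $(Ap_1,Ap_2)$. A chain-rule proof of the theorem thus needs a further step, such as a nonsmooth chain rule or an analysis of activation patterns. The proof above needs neither, because the arguments of $g$ never move.

### 3.2 POINTS OF NON-DIFFERENTIABILITY

When $F$ has no gradient at $A$, two substitutes are in common use. The first is a *Clarke subgradient* (Clarke, 1983), defined for locally Lipschitz $F$ as a matrix $G$ such that

$$\langle G,H\rangle\le\limsup_{A'\to A,\ t\downarrow0}\frac{F(A'+tH)-F(A')}{t}\qquad\text{for all }H. \tag{3}$$

The second is the *output of backpropagation*, computed with some slope assigned to each ReLU whose input is $0$, and some convex weighting of the tied entries in each max-pooling window. The next proposition, proved in Appendix A, covers both readings.

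**Proposition 1.** *Thm. 1 remains true if each batch gradient is replaced by (i) any Clarke subgradient of $F$ at $A$, or (ii) any output of backpropagation.*

In particular, the bound holds for the updates that SGD computes in practice at every $W$ with $W^{ij}\ne0$, with no exceptional set of measure zero.

## 4 CONCLUSIONS

The low-rank bound rests on two facts: a batch tests a layer on at most $NB$ vectors, and weight decay is quadratic. How errors propagate through the rest of the network plays no role, which explains why the bound is the same for all depths, widths and connection patterns. Like the original theorem, the result does not say when training makes a batch gradient small. That remains a separate question about the dynamics of SGD.

## REFERENCES

Anonymous. SGD and weight decay provably induce a low-rank bias in neural networks. Manuscript under double-blind review, n.d.

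Andreas Argyriou, Charles A. Micchelli, and Massimiliano Pontil. When is there a representer theorem? Vector versus matrix regularizers. *Journal of Machine Learning Research*, 10:2507–2529, 2009.

Pierfrancesco Beneventano, Andrea Pinto, and Tomaso Poggio. How neural networks learn the support is an implicit regularization effect of SGD. arXiv:2406.11110, 2024.

Ke Chen, Chugang Yi, and Haizhao Yang. Towards better generalization: Weight decay induces low-rank bias for neural networks. arXiv:2410.02176, 2024.

Frank H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

Emily L. Denton, Wojciech Zaremba, Joan Bruna, Yann LeCun, and Rob Fergus. Exploiting linear structure within convolutional networks for efficient evaluation. In *Advances in Neural Information Processing Systems*, 2014.

Tomer Galanti, Zachary S. Siegel, Aparna Gupte, and Tomaso Poggio. SGD with weight decay secretly minimizes the ranks of your neural networks. In *Conference on Parsimony and Learning*, PMLR 280:1388–1412, 2025. Lemma numbering follows arXiv:2206.05794.

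*Grokking on interpolation fibers: Kernel tracking and weight-decay clocks in deep nonlinear networks*. Preprint, arXiv:2612.44264.

Daniel Kunin, Javier Sagastuy-Brena, Surya Ganguli, Daniel L. K. Yamins, and Hidenori Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. In *International Conference on Learning Representations*, 2021.

Gobinda Saha, Isha Garg, and Kaushik Roy. Gradient projection memory for continual learning. In *International Conference on Learning Representations*, 2021.

Bernhard Schölkopf, Ralf Herbrich, and Alex J. Smola. A generalized representer theorem. In *Conference on Computational Learning Theory*, 2001.

Shipeng Wang, Xiaorong Li, Jian Sun, and Zongben Xu. Training networks in null space of feature covariance for continual learning. In *IEEE/CVF Conference on Computer Vision and Pattern Recognition*, 2021.

Emanuele Zangrando, Piero Deidda, Simone Brugiapaglia, Nicola Guglielmi, and Francesco Tudisco. Provable emergence of deep neural collapse and low-rank bias in $L^2$-regularized nonlinear networks. arXiv:2402.03991, 2024.

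## A PROOFS

**Proposition 1.** *Thm. 1 remains true if each batch gradient is replaced by (i) any Clarke subgradient of $F$ at $A$, or (ii) any output of backpropagation.*

*Proof.* Fix a batch and let $G$ be the substitute for its gradient. As in the proof of Thm. 1, it suffices to show that $Gz=2\lambda Az$ whenever $z$ is orthogonal to the batch's patches.

(i) The patches do not depend on $A$, so (2) holds with any $A'$ in place of $A$. For $H=uz^\top$, the quotient in (3) is therefore $2\lambda u^\top A'z+t\lambda\|u\|_2^2\|z\|_2^2$, which tends to $2\lambda u^\top Az$. Hence $u^\top Gz\le2\lambda u^\top Az$ for every $u$. Replacing $u$ by $-u$ gives equality.

(ii) For each sample in the batch, replace every ReLU by multiplication with the slope that backpropagation assigns to it at the current weights. Likewise, replace every maximum by the assigned weighted average of its maximal entries. At the current weights, this changes no intermediate value and none of the local Jacobians that backpropagation uses. The resulting objective $\hat F$ is a composition of differentiable maps, so backpropagation returns its true gradient, that is, $G=\nabla\hat F(A)$. The modified network still uses $A$ only through the products (1), with the same patches. Thus (2) holds for $\hat F$, and its linear term in $u$ gives $Gz=2\lambda Az$. □
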